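\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theor}{Theorem}[section]
\newtheorem{lem}[theor]{Lemma}
\newtheorem{cor}[theor]{Corollary}
\newtheorem*{hpF}{Assumption F}
\newtheorem*{hpB}{Assumption B}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Testing for the effect of covariates on a Banach space valued
response: the dimension of the outcome is free up to cotype four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the test of no effect in a regression model whose response takes
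values in a separable Banach space and whose errors are Gaussian. In a Hilbert
space the dimension of the outcome does not affect the detection rate. We
determine the spaces for which this remains true. For every Banach space, and
for alternatives of smoothness $s\ge q/4$ in $q$ variables, the minimax
separation rate under the least favorable error covariance is
$n^{-s/(2s+\kappa q)+o(1)}$, where $\kappa=\max(1/2,\,1-2/r)$ and $r$ is the
cotype index of the space. Thus the exponent of a scalar response is attainable
if and only if $r\le4$. The exponent is also found for $s<q/4$. For the spaces
$L^r$ and $C[0,1]$ the rate is exact up to constants, and in $C[0,1]$ it equals
the classical estimation rate. When $r>4$, tests that are quadratic in the
responses have no uniform power, even at a fixed distance from the null
hypothesis. The optimal statistic combines a quadratic form with a regularized
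power of the norm. In uniformly convex spaces, and for $s\ge3q/5$, it does not
require the error covariance to be known.
\end{abstract}

\section{Introduction}

Let $(\B,\|\cdot\|)$ be a nonzero separable real Banach space. Typical examples
are the spaces $L^r[0,1]$ and $C[0,1]$ for curves, and the Schatten classes for
operators. Let $X=(Z,W)$ be a hybrid covariate, with $Z\in[0,1]^q$, $q\ge1$,
and $W$ in an arbitrary measurable space. We observe $n$ independent copies
$(X_i,Y_i)$ of $(X,Y)$, where
\[
Y=\delta(X)+U .
\]
The error $U$ is a centered Gaussian element of $\B$, independent of $X$, with
$\E\|U\|^2\le1$. Its law is denoted by $\Gamma$. Given a class $\F$ of smooth
regression functions, we wish to test
\begin{equation}\label{problem}
\delta=0\qquad\text{against}\qquad
\delta\in\F,\quad \E\|\delta(X)\|^2\ge\rho^2 ,
\end{equation}
with $\rho$ as small as possible.

For a response in a Hilbert space, and without Gaussianity, \citet{MP} built a
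kernel test from the inner products of the responses. One of their main
conclusions is that the dimension of the outcome has no influence on the rate
at which Pitman alternatives are detected. Is this a property of the testing
problem, or a property of inner products? The question matters because the size
of an effect on a curve is often not measured in $L^2$. An effect confined to a
short time interval is small in $L^2$, and can be large in $L^r$ for large $r$
or in the uniform norm; see \citet{DKA}. Pitman alternatives cannot decide the
question. Every separable Banach space injects continuously into a Hilbert
space, and a fixed nonzero direction stays nonzero under the injection. One has
to consider uniform power, as in \eqref{problem}.

We answer the question for every Banach space. The exponent of the minimax rate
depends on $\B$ through a single number, its cotype index
$r_\B\in[2,\infty]$. For H\"older smoothness $s\ge q/4$ the rate is, up to a
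factor $n^{o(1)}$,
\[
\begin{cases}
n^{-2s/(4s+q)} & \text{if } r_\B\le4,\\[2pt]
n^{-s/\{2s+q(1-2/r_\B)\}} & \text{if } r_\B>4 .
\end{cases}
\]
For $L^r$ and $C[0,1]$ the factor is a constant. A response in $L^1$, $L^3$ or
$L^4$ therefore costs no more than a scalar one. A response in $L^5$ costs a
power of $n$. For a response in $C[0,1]$ the rate is $n^{-s/(2s+q)}$, so the
usual advantage of testing over estimation disappears. The threshold $4$ is
also a limit for inner products: beyond it, a test that is quadratic in the
responses has worst-case power no larger than its level.

For a scalar response the rate $n^{-2s/(4s+q)}$ goes back to Ingster; see
\citet{IS} and, for regression, \citet{GL}. That theory also covers $L^p$
distances in the \emph{covariate}, for which the rate changes at $p=2$. Tests
for a single Gaussian vector with independent coordinates, in $p$-norms, are
studied by \citet{IS}, \citet{KP} and \citet{CMS}. In functional regression,
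\citet{HMV} obtained minimax tests in the linear model with a scalar response,
while \citet{PSS} and \citet{MP} treat Hilbert space valued responses and local
alternatives. We know of no earlier minimax separation rate for
\eqref{problem} in an infinite-dimensional space not isomorphic to a Hilbert
space.

Our lower bound combines a sparse mixture, in the manner of \citet{IS} and
\citet{Baraud}, with the theorem of \citet{MaureyPisier}. The main work is the
upper bound, since neither the space nor the covariance provides coordinates.
It adapts four known devices: the selection argument of \citet{DR}, the
selection of vectors by ridge leverage scores \citep[see][]{CMP}, Pisier's
methods for bounding the Rademacher projection and lifting Rademacher sums
\citep{Pisier83,Pisier89}, and the extremal argument in the renorming theorem
of \citet{Pisier75}.

Section \ref{sec_met} constructs the test. Section \ref{sec_th} gives the
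minimax rates and the failure of quadratic statistics. Section \ref{sec_unk}
treats an unknown error covariance. All proofs are in Section
\ref{sec_proofs}.

\section{The method}\label{sec_met}

Throughout, $\eps_1,\eps_2,\dots$ are independent uniform signs and
$g_1,g_2,\dots$ are independent standard normal variables. Hilbert norms are
written $|\cdot|$, and $\|\cdot\|_\HS$ is the Hilbert--Schmidt norm.

The space $\B$ has \emph{cotype} $r\in[2,\infty)$ if there is a constant $C_r$
such that
\[
\Big(\sum_i\|y_i\|^r\Big)^{1/r}\le
C_r\Big(\E\Big\|\sum_i\eps_iy_i\Big\|^2\Big)^{1/2}
\]
for all finite families in $\B$. The \emph{cotype index} $r_\B$ is the infimum
of these $r$, and is infinite if there is none. It equals $\max(2,r)$ for
$L^r[0,1]$ and for the Schatten class $S_r$ \citep{LT,TJ}, and it is infinite
for $C[0,1]$. The space is \emph{$r$-uniformly convex} if, for some $K\ge1$,
\begin{equation}\label{uc}
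\tfrac12\big(\|y+x\|^r+\|y-x\|^r\big)\ge\|y\|^r+K^{-r}\|x\|^r,
\qquad x,y\in\B .
\end{equation}
This implies cotype $r$. For $1<r<\infty$, the spaces $L^r$ and $S_r$ are
$\max(2,r)$-uniformly convex \citep{BCL}. Both properties persist when $r$ is
increased. We put
\[
\gamma=s/q,\qquad \lambda=1-2/r,\qquad \kappa=\kappa(r)=\max(1/2,\lambda).
\]

The H\"older ball of order $s>0$ consists of the maps $[0,1]^q\to\B$ whose
derivatives of order at most $\lceil s\rceil-1$ are bounded by $1$, those of
highest order being H\"older with exponent $s+1-\lceil s\rceil$ and constant
$1$.

\begin{hpF}
\begin{enumerate}
\item[(a)] The class $\F$ contains the H\"older ball of order $s$, viewed as a
set of functions of $z$ alone.
\item[(b)] There are constants $L$ and $k_0$ with the following property. Every
$\delta\in\F$ is bounded by $L$. For each integer $J\ge1$ there is a measurable
partition of the covariate space into at most $J$ cells, and on each cell a
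list of $k_0$ measurable real functions, including the constant $1$, such that
every $\delta\in\F$ is, on each cell, uniformly within $LJ^{-\gamma}$ of a
combination of these functions with coefficients in $\B$.
\end{enumerate}
\end{hpF}

By Taylor's formula the H\"older ball itself satisfies Assumption F. So does
the class of hybrid functions $\beta_0(z)+\sum_{k\le p}\beta_k(z)\chi_k(w)$,
where the $\beta_k$ lie in the H\"older ball and the $\chi_k$ are given bounded
functions of a functional covariate. The law of $X$ is arbitrary and unknown.

The construction uses the following condition. The restriction $r\ge3$ is
harmless, because $\kappa(r)$ is constant for $r\le4$.

\begin{hpB}
The space $\B$ has cotype $r\in[3,\infty)$, and either $r\neq4$ or $\B$ is an
$L^4$ space.
\end{hpB}

The letters $c,C$ denote positive constants. They may depend on the level
$\alpha$, on $s,q,L,k_0,r,C_r,K$, and on the constant $C_0$ below. They never
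depend on $\Gamma$, on the law of $X$, or on the number of observations.

\subsection{The idea behind the test}\label{sec_idea}

Fix $J$ and condition on the covariates. In each cell, orthonormalize the
vectors of values of the $k_0$ functions at the design points. This gives
orthonormal vectors $e_1,\dots,e_M\in\R^n$, with $1\le M\le k_0J$. Put
$\xi_l=\sum_ie_l(i)Y_i$ and $x_l=\sum_ie_l(i)\delta(X_i)$. Then
\begin{equation}\label{seq}
\xi_l=x_l+G_l,\qquad 1\le l\le M,
\end{equation}
where the $G_l$ are independent copies of a variable $G$ of law $\Gamma$. We
have to decide whether $\sum_l\|x_l\|^2$ is zero or large.

In a Hilbert space, $\sum_l\|\xi_l\|^2$ is shifted by $\sum_l\|x_l\|^2$ and has
null fluctuations of order $M^{1/2}$ at most. In a Banach space we look for a
quadratic form that dominates the squared norm. Cotype $r$ provides one whose
weights, in coordinates that standardize the noise, decay roughly like
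$j^{-2/r}$. These are square summable exactly when $r<4$, which explains the
threshold. We keep of the order of $M$ such coordinates and treat everything
else with a nonquadratic function.

For an operator $T$ from a separable Hilbert space $\HH$ into $\B$, let
$\ell(T)^2=\E\|\sum_jg_jTu_j\|^2$, where $(u_j)$ is an orthonormal basis. One
can write $G=\sum_jg_jT_0u_j$, with convergence in every $L^p(\B)$, for an
operator $T_0$ with $\ell(T_0)\le1$ \citep[Chapter 3]{LT}. Then
$\E f(G)^2=|T_0^*f|^2$ for $f\in\B^*$. We call $T$ a \emph{working operator} if
\begin{equation}\label{work}
\ell(T)\le C_0,\qquad
|T_0^*f|\le C_0\big(|T^*f|+M^{-1/2-1/r}\|f\|\big)\quad\forall f\in\B^* .
\end{equation}
When $\Gamma$ is known we take $T=T_0$. In Section \ref{sec_unk}, $T$ is
estimated.

\begin{lem}\label{lem_R}
Let Assumption B hold and let $T$ be a working operator. There is a linear map
$R$ from $\B$ into a Euclidean space, constructed from $T$ without further
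knowledge of $\Gamma$, such that $\|R\|^2\le CM$ and
\begin{equation}\label{dom}
\|Tv\|\le|RTv|+\sqrt2\,M^{-1/r}|v|,\qquad v\in\HH .
\end{equation}
The covariance $\Sigma$ of $RG$ satisfies $\tr\Sigma\le CM^\lambda$ and
$\|\Sigma\|_\HS\le CM^{\kappa-1/2}$.
\end{lem}

To control the part of a signal that $R$ misses, define
\begin{equation}\label{psi}
\psi(x)=\min_{v\in\HH}\Big\{\|x-Tv\|^r+M^{-\lambda}|R(x-Tv)|^2
+M^{-1}|v|^2\Big\}.
\end{equation}
The minimum exists because the criterion is convex, continuous and coercive.
Let $v$ attain it and let $u=x-Tv$. By \eqref{dom},
$\|x\|\le\|u\|+|Rx|+|Ru|+\sqrt2M^{-1/r}|v|$. Also
$\|u\|^2\le M^{-2/r}+M^\lambda\|u\|^r$. Therefore
\begin{equation}\label{key}
\|x\|^2\le C\big\{|Rx|^2+M^\lambda\psi(x)+M^{\lambda-1}\big\},
\qquad x\in\B .
\end{equation}
The next lemma is the central step. It shows that $\psi(x)$ can be detected by
a function of $x+G$ whose null variance is only of order $1/M$.

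\begin{lem}\label{lem_Phi}
Under the conditions of Lemma \ref{lem_R}, there are a continuous function
$\Phi:\B\to[0,\infty)$ and a number $1\le\Lambda\le C\log^r(2M)$ such that
$\mu(x)=\E\Phi(x+G)-\E\Phi(G)$ is nonnegative and, for all $x\in\B$,
\[
\Lambda\mu(x)\ge\psi(x)-\frac1M,\qquad
\Var\Phi(x+G)\le\frac CM\{1+\mu(x)\}^{2-2/r}.
\]
If $\B$ is $r$-uniformly convex, one can take $\Phi=\psi$ and $\Lambda=K^r$.
\end{lem}

\subsection{The test statistic}

Let
\begin{equation}\label{stat}
F(y)=|Ry|^2+\Lambda M^\lambda\Phi(y),\qquad
S_M=\sum_{l=1}^M\{F(\xi_l)-\E F(G)\},
\end{equation}
and let $\tau_M=M^\kappa+\Lambda M^\lambda$. The test is one-sided and rejects
when $S_M>c_1\tau_M$, for a sufficiently large constant $c_1$.

\section{Asymptotic theory}\label{sec_th}

Fix $\alpha\in(0,1/2)$. We first give a finite sample result in the model
\eqref{seq}, and then the rates in the regression model.

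\subsection{The level and the power}

\begin{theor}\label{th_seq}
Under the conditions of Lemma \ref{lem_R}, there are constants $c_1,c_2$ such
that the test $\{S_M>c_1\tau_M\}$ has level $\alpha$, and has power at least
$1-\alpha$ whenever $\sum_l\|x_l\|^2\ge c_2\tau_M$.
\end{theor}

\subsection{The minimax rate}

Say that a test \emph{separates at distance $\rho$ under $\Gamma$} if both its
error probabilities in \eqref{problem} are at most $\alpha$, whatever the law
of $X$. Let $\rho_n^*(\B)$ be the infimum of the $\rho$ such that, for every
$\Gamma$, some test separates at distance $\rho$ under $\Gamma$. Let
$\rho_n^{**}(\B)\ge\rho_n^*(\B)$ be the same infimum when one test must serve
for all $\Gamma$. For $1\le r\le\infty$ define
\[
M_n=\min\{n,\,n^{1/(2\gamma+\kappa)}\},\qquad
\rho_n(r)=\Big(\frac{M_n^\kappa}{n}\Big)^{1/2}
=\min\big\{n^{-s/(2s+\kappa q)},\,n^{-(1-\kappa)/2}\big\}.
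\]
When $s\ge q/4$, the last minimum is given by its first term.

\begin{theor}\label{th_main}
Let $\B$ be any nonzero separable real Banach space and let Assumption F hold.
Then, as $n\to\infty$,
\[
c\,\rho_n(r_\B)\le\rho_n^*(\B)\le n^{o(1)}\rho_n(r_\B).
\]
In particular, the minimax exponent is that of a scalar response if and only if
$r_\B\le4$. The upper bound has the following more precise forms.
\begin{enumerate}
\item[(a)] If $r_\B<4$, or if $\B$ is an $L^4$ space, then
$\rho_n^*(\B)\le C\rho_n(2)$.
\item[(b)] If $\B$ has cotype $r\in(4,\infty)$, then
$\rho_n^*(\B)\le C(\log n)^{r/2}\rho_n(r)$. The logarithmic factor can be
omitted if $\B$ is $r$-uniformly convex.
\item[(c)] For every $\B$, $\rho_n^{**}(\B)\le C\rho_n(\infty)$.
\end{enumerate}
\end{theor}

The lower bound holds even when $Z$ is known to be uniform. The second part of
the next result shows how the dimension of the outcome enters when it is
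finite, for instance when a curve is recorded at $D$ points. We write
$\ell_r^D$ for $\R^D$ with the $r$-norm.

\begin{cor}\label{cor}
Let $\F$ be the H\"older ball and let $1\le r<\infty$.
\begin{enumerate}
\item[(a)] $\rho_n^*(L^r[0,1])\asymp\rho_n(r)$ and
$\rho_n^*(C[0,1])\asymp n^{-s/(2s+q)}$. If $r\ne4$, also
$\rho_n^*(S_r)\asymp\rho_n(r)$.
\item[(b)] If $s\ge q/4$ then, with constants independent of $D$,
\[
\rho_n^*(\ell_r^D)\asymp
\bigg(\frac{\min(D,M_n)^{(1/2-2/r)_+}}{n}\bigg)^{2s/(4s+q)} .
\]
\end{enumerate}
\end{cor}

Thus for $r>4$ the sample size is in effect divided by $D^{1/2-2/r}$, until $D$
reaches the number of cells.

\subsection{The failure of quadratic statistics}

A \emph{test of degree $d$} is a test of the form
$\{P(X_1,\dots,X_n;Y_1,\dots,Y_n)>0\}$, where $P$ is measurable and, for fixed
covariates, is a polynomial of degree at most $d$ on every finite-dimensional
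subspace of $\B^n$. For example, take the $U$-statistic $I_n(h)$ of \citet{MP},
with any inner product, kernel and bandwidth, and compare it with a critical
value depending on $\Gamma$ and the covariates. This is a test of degree $2$.

\begin{theor}\label{th_poly}
Suppose that $r_\B>2d$, where $d\ge1$. Fix $n$ and the law of $X$. For each
$\Gamma$, let a test of degree $d$ and level $\alpha$ be given. Then for every
$\eta>0$ there are a law $\Gamma$ and a constant alternative $\delta\equiv b$,
with $1/2\le\|b\|\le1$, at which the power is at most $\alpha+\eta$. Moreover,
$\Gamma$ has finite-dimensional support and $b$ belongs to it.
\end{theor}

\section{The unknown covariance case}\label{sec_unk}

In a uniformly convex space we have $\Phi=\psi$, so $F$ depends on $\Gamma$
only through the working operator. We now estimate this operator and the
centering in \eqref{stat}.

Compute $\xi_1,\dots,\xi_M$ from the first $\lfloor n/2\rfloor$ observations.
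For the remaining ones, use the partition of Assumption F with
$\lfloor n/(4k_0)\rfloor$ in place of $J$. In each cell form as many disjoint
groups of $k_0+1$ observations as possible. In each group take a unit vector
orthogonal to the values of the $k_0$ functions, and apply it to the responses.
Call the resulting contrasts $\xi'_1,\xi'_2,\dots$. With
$m=\lceil M^{1+2/r}\rceil$, set
\[
\widehat Tv=m^{-1/2}\sum_{j=1}^mv_j\,\xi'_{M+j},\quad v\in\R^m,
\qquad
\widehat S_M=\sum_{l=1}^M\{F(\xi_l)-F(\xi_l')\},
\]
where $F$ is built from $T=\widehat T$.

\begin{theor}\label{th_unk}
Let Assumption F hold with $s\ge3q/5$. Suppose that $\B$ is $r$-uniformly
convex, and that $r\ne4$ or $\B$ is an $L^4$ space. Then
$\rho_n^{**}(\B)\le C\rho_n(r)$ for large $n$. In particular
$\rho_n^{**}(L^r[0,1])\asymp\rho_n(r)$ for every $1<r<\infty$.
\end{theor}

\begin{rem}
By Theorem \ref{th_main}(c), the covariance is not needed when $r_\B=\infty$
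either. We do not know whether $\rho_n^*$ and $\rho_n^{**}$ have the same
exponent in every space of finite cotype, and we do not claim that the
condition $s\ge3q/5$ is necessary. Our upper bounds use Gaussianity. The lower
bounds and Theorem \ref{th_poly} apply to any model that contains the Gaussian
one.
\end{rem}

\section{Technical results and proofs}\label{sec_proofs}

We use freely that all moments of a continuous seminorm of a Gaussian vector
are equivalent \citep[Chapter 3]{LT}. We also use the following consequence of
cotype $r$. For any finite family in $\HH$,
\begin{equation}\label{bessel}
\sum_jv_j\otimes v_j\le I\quad\Longrightarrow\quad
\sum_j\|Tv_j\|^r\le C\,\ell(T)^r .
\end{equation}
Indeed, Jensen's inequality gives
$\E\|\sum\eps_jTv_j\|^2\le(\pi/2)\E\|\sum g_jTv_j\|^2$. Adding an independent
Gaussian vector turns $\sum g_jv_j$ into a standard Gaussian vector on the span
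of the $v_j$. A second use of Jensen's inequality then gives
$\E\|\sum g_jTv_j\|^2\le\ell(T)^2$.

\begin{lem}\label{lem_ell}
Let Assumption B hold, let $\ell(T)\le C_0$, and let $\HH_0\subset\HH$ have
finite dimension $d$. There is a positive semidefinite operator $\Omega_0$ on
$\HH_0$ such that $\|Tv\|^2\le\langle v,\Omega_0v\rangle$ on $\HH_0$, and
\[
\tr\Omega_0\le Cd^{\lambda},\qquad \|\Omega_0\|_\HS\le Cd^{\kappa-1/2}.
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem_ell}]
We may assume $d\ge1$. Suppose first that $r\neq4$. Choose $u_1,\dots,u_d$
successively, with $u_i$ maximizing $\|Tu\|$ over the unit vectors of $\HH_0$
orthogonal to $u_1,\dots,u_{i-1}$. The numbers $t_i=\|Tu_i\|$ are
nonincreasing, so \eqref{bessel} gives $t_i\le Ci^{-1/r}$. For $1\le2^j\le d$,
let $P_j$ project onto the span of the $u_i$ with $2^j\le i<2^{j+1}$. Then
$\|Tv\|\le\sum_jt_{2^j}|P_jv|$. Put
\[
\theta=\tfrac14|1-4/r|,\qquad p_j=2^{-\theta j}+(2^j/d)^\theta,\qquad
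\Omega_0=\Big(\sum_jp_j\Big)\sum_j\frac{t_{2^j}^2}{p_j}P_j .
\]
The domination follows from the Cauchy--Schwarz inequality. We have
$\sum_jp_j\le C$, and $\theta<\lambda$ because $r\ge3$. Hence
\[
\tr\Omega_0\le C\sum_j2^{j\lambda}(d/2^j)^\theta\le Cd^\lambda,
\qquad
\|\Omega_0\|_\HS^2\le C\sum_j2^{j(1-4/r)}p_j^{-2}.
\]
If $r<4$, use $p_j\ge2^{-\theta j}$ to bound the last sum by $C$. If $r>4$, use
$p_j\ge(2^j/d)^\theta$ to bound it by $Cd^{1-4/r}=Cd^{2\kappa-1}$.

Now let $r=4$ and let $\B$ be an $L^4$ space. On $\HH_0$ write
$(Tv)(t)=\langle v,h(t)\rangle$. Let $Q=\int|h|^2\,h\otimes h$, and use a basis
in which $Q$ is diagonal, with entries $q_i$. We have
$\tr Q=\int|h|^4=\frac13\E\|\sum_{i\le d}g_iTu_i\|^4\le C$. For any matrix $z$,
the Cauchy--Schwarz inequality bounds $\int(h^\top zh)^2$ both by
$\sum_{i,j}q_iz_{ij}^2$ and by $\sum_{i,j}q_jz_{ij}^2$. Split $vv^\top$ into
its entries with $q_i\le q_j$ and its other entries. This gives
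\[
\|Tv\|^4\le2\sum_{i,j}\min(q_i,q_j)v_i^2v_j^2
\le2\langle v,Q^{1/2}v\rangle^2 .
\]
Take $\Omega_0=(2Q)^{1/2}$. Then $\|\Omega_0\|_\HS\le C$ and
$\tr\Omega_0\le Cd^{1/2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_R}]
Let $a=M^{-1/r}$ and $A_0=0$. At step $j$, look for $f_j$ in the unit ball of
$\B^*$ such that
\[
h_j:=\langle T^*f_j,(a^2I+A_{j-1})^{-1}T^*f_j\rangle>1 .
\]
If there is one, set $A_j=A_{j-1}+T^*f_j\otimes T^*f_j$. Otherwise stop. Put
\[
v_j=a(1+h_j)^{-1/2}(a^2I+A_{j-1})^{-1}T^*f_j .
\]
By the Sherman--Morrison formula,
\[
v_j\otimes v_j=a^2\{(a^2I+A_{j-1})^{-1}-(a^2I+A_j)^{-1}\},
\]
so $\sum_jv_j\otimes v_j\le I$. Moreover,
$\|Tv_j\|\ge f_j(Tv_j)=ah_j(1+h_j)^{-1/2}\ge a/\sqrt2$. By \eqref{bessel} the
procedure stops after $k\le Ca^{-r}=CM$ selections.

Let $\mathbf fy=(f_1(y),\dots,f_k(y))$ and $A=A_k=(\mathbf fT)^*\mathbf fT$.
The stopping rule and the Cauchy--Schwarz inequality give
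\begin{equation}\label{stop}
\|Tv\|^2\le a^2|v|^2+\langle v,Av\rangle,\qquad v\in\HH .
\end{equation}
Let $\HH_0$ be spanned by the eigenvectors of $A$ with eigenvalue at least
$a^2$, and let $\Pi$ project onto it. Then $\dim\HH_0\le k$. By \eqref{stop},
$\|Tv\|\le\sqrt2a|v|$ on $\HH_0^\perp$ and
$\|Tv\|^2\le2\langle v,Av\rangle$ on $\HH_0$. With $\Omega_0$ from Lemma
\ref{lem_ell}, define a quadratic form on $\HH_0$ by
\[
\langle v,\Omega v\rangle=2\min_{v',v''\in\HH_0,\ v'+v''=v}
\big\{\langle v',\Omega_0v'\rangle+2\langle v'',Av''\rangle\big\}.
\]
On $\HH_0$ we have $\|Tv\|^2\le\langle v,\Omega v\rangle$ by the triangle
inequality, and also $\Omega\le2\Omega_0$ and $\Omega\le4A$. Taking inverses on
$\HH_0$, set
\[
R=\Omega^{1/2}A^{-1}\Pi(\mathbf fT)^*\mathbf f .
\]
Then $RT=\Omega^{1/2}\Pi$, and \eqref{dom} follows by writing
$v=\Pi v+(I-\Pi)v$. The operator $A^{-1/2}\Pi(\mathbf fT)^*$ has norm at most
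$1$, since its product with its adjoint is $\Pi$. Hence
$|Ry|^2\le4|\mathbf fy|^2\le4k\|y\|^2$.

Finally, for $w\in\HH_0$, condition \eqref{work} gives
\[
\langle w,\Sigma w\rangle=|T_0^*R^*w|^2
\le C\big\{\langle w,\Omega w\rangle+M^{-2/r}|w|^2\big\}.
\]
Since $\dim\HH_0\le CM$, the bounds on $\Sigma$ follow from Lemma
\ref{lem_ell}.
\end{proof}

The $f_j$ may be taken from a fixed countable norming set, and the maximizers
in Lemma \ref{lem_ell} may be selected measurably. So the construction is
measurable when $T$ is random.

\begin{proof}[Proof of Lemma \ref{lem_Phi}]
Define the continuous seminorms
\[
\|y\|_R=\|y\|+M^{-\lambda/2}|Ry|,\qquad
N(y)=\min_{v\in\HH}\big\{\|y-Tv\|_R+M^{-1/2}|v|\big\}.
\]
Lemma \ref{lem_R}, together with $\|RT\|^2\le\tr\Omega\le CM^\lambda$, gives
\begin{equation}\label{basic}
N(y)\le\|y\|_R\le CM^{1/r}\|y\|,\qquad \|Tv\|_R\le C|v|,\qquad
\E\|G\|_R^r\le C .
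\end{equation}
A linear functional $f$ with $|f|\le N$ satisfies $\|f\|\le CM^{1/r}$ and
$|T^*f|\le M^{-1/2}$. By \eqref{work}, it satisfies $|T_0^*f|\le CM^{-1/2}$.
The Hahn--Banach theorem then yields
\begin{equation}\label{weak}
N(T_0w)\le CM^{-1/2}|w|\qquad\text{for all }w .
\end{equation}

\emph{Step 1: an inequality for Rademacher sums.} Let $\Phi_0=N^2+N^r$. We show
that there is $1\le\Lambda\le C\log^r(2M)$ such that, for all
$y_1,\dots,y_k\in\B$,
\begin{equation}\label{lift}
\sum_i\psi(y_i)\le\frac\Lambda2\,\E\Phi_0\Big(\sum_i\eps_iy_i\Big).
\end{equation}
Write $y(\eps)=\sum_i\eps_iy_i$ and $\nu^2=\E N(y(\eps))^2$. Let $V(\eps)$
attain the minimum that defines $N(y(\eps))$. Then
$\E\|y-TV\|_R^2\le\nu^2$ and $\E|V|^2\le M\nu^2$. Put $v_i=\E[\eps_iV]$. By
Bessel's inequality, $\sum_i|v_i|^2\le M\nu^2$.

Let $p=\lceil\log_2(2M)\rceil$. Bernstein's inequality states that
$|P'(0)|\le2p\max_{|t|\le1/2}|P(t)|$ for polynomials of degree at most $p$. So
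there is a signed measure $\varsigma$ on $[-1/2,1/2]$, of total variation at
most $2p$, with $\int t^jd\varsigma=\mathbf 1\{j=1\}$ for $0\le j\le p$. For
$j>p$ we have $|\int t^jd\varsigma|\le p2^{-p}$.

For a function $\phi$ on $\{-1,1\}^k$, let
$\mathcal P_t\phi(\eps)=\E_\eta\phi(\eps_1\eta_1,\dots,\eps_k\eta_k)$, where
the $\eta_i$ are independent signs of mean $t$. This operator is a contraction
of $L^2$ with values in any normed space. It multiplies the Walsh terms of
degree $j$ by $t^j$. Thus $\mathcal S=\int\mathcal P_t\,d\varsigma(t)$ has norm
at most $2p$, and $\mathcal Sy=y$. By Parseval's identity in $\HH$,
\[
\mathcal SV=\sum_i\eps_iv_i+V',\qquad
(\E|V'|^2)^{1/2}\le p2^{-p}M^{1/2}\nu\le p\nu .
\]
With $u_i=y_i-Tv_i$, this gives $\sum_i\eps_iu_i=\mathcal S(y-TV)+TV'$. By
\eqref{basic},
\[
\E\Big\|\sum_i\eps_iu_i\Big\|_R^2\le Cp^2\nu^2 .
\]
Cotype $r$ now gives $\sum_i\|u_i\|^r\le Cp^r\nu^r$, and orthogonality gives
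$M^{-\lambda}\sum_i|Ru_i|^2\le Cp^2\nu^2$. Using $v_i$ in \eqref{psi}, we get
$\sum_i\psi(y_i)\le Cp^r(\nu^r+\nu^2)$. Since
$\nu^r+\nu^2\le\E\Phi_0(y(\eps))$, this proves \eqref{lift}.

\emph{Step 2: the function $\Phi$ in general.} For a finite family
$\mathbf y=(y_i)$, possibly empty, let $\zeta=\sum_i\eps_iy_i$ be independent
of $G$, and put
\[
\mathcal J(\mathbf y)=\E\Phi_0(G+\zeta)-\Lambda^{-1}\sum_i\psi(y_i).
\]
By Jensen's inequality, $\E\Phi_0(\zeta)\le\E\Phi_0(G+\zeta)$. So \eqref{lift}
gives
\[
\mathcal J(\mathbf y)\ge\tfrac12\E\Phi_0(G+\zeta)\ge0 .
\]
Choose $\mathbf y$ with $\mathcal J(\mathbf y)\le\inf\mathcal J+1/(\Lambda M)$,
and define $\Phi(y)=\E\Phi_0(y+\zeta)$. This function is convex and even.
Comparison with the empty family and \eqref{basic} give
$\E\Phi(G)\le2\E\Phi_0(G)+2\le C$. Since $G$ is symmetric,
\begin{equation}\label{sym}
\mu(x)=\E\big[\tfrac12\Phi(G+x)+\tfrac12\Phi(G-x)-\Phi(G)\big]\ge0 .
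\end{equation}
Appending $x$ to the family $\mathbf y$ therefore changes $\mathcal J$ by
$\mu(x)-\Lambda^{-1}\psi(x)$. This change is at least $-1/(\Lambda M)$, which
is the required lower bound on $\mu$.

\emph{Step 3: the uniformly convex case.} Take $\Phi=\psi$, which is convex and
even. By \eqref{basic}, $\E\psi(G)\le C$. Let $v_\pm$ attain the minimum for
$\psi(y\pm x)$. Use $(v_++v_-)/2$ in the definition of $\psi(y)$ and
$(v_+-v_-)/2$ in that of $\psi(x)$. Inequality \eqref{uc} and the parallelogram
identity give
\[
\tfrac12\psi(y+x)+\tfrac12\psi(y-x)\ge\psi(y)+K^{-r}\psi(x).
\]
Formula \eqref{sym} still applies, so $K^r\mu(x)\ge\psi(x)$.

\emph{Step 4: the variance.} In both cases, $(1+\Phi)^{1/r}$ is $3$-Lipschitz
with respect to $N$. To see this, fix $y$. In the case of Step 2 let
\[
H(t)=1+\E\big[\{N(y+\zeta)+t\}^2+\{N(y+\zeta)+t\}^r\big].
\]
In the case of Step 3, write the three terms of $\psi(y)$ as $a_1^r$, $a_2^2$
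and $a_3^2$, with $a_i\ge0$, and let
\[
H(t)=1+(a_1+t)^r+(a_2+t)^2+(a_3+t)^2 .
\]
Then $H(0)=1+\Phi(y)$, and the triangle inequality gives
$1+\Phi(y+z)\le H(N(z))$. For $t\ge0$,
$H'\le rH^{1-1/r}+4H^{1/2}\le(r+4)H^{1-1/r}$. So $(H^{1/r})'\le3$, which proves
the Lipschitz property.

Let $\Theta=\{1+\Phi(x+G)\}^{1/r}$. Replace $G$ by a partial sum of
$\sum_jg_jT_0u_j$. By \eqref{weak}, $\Theta$ becomes a $CM^{-1/2}$-Lipschitz
function of a standard Gaussian vector. Gaussian concentration and passage to
the limit give $(\E|\Theta-\E\Theta|^{2r})^{1/(2r)}\le CM^{-1/2}$. Also
$\E\Theta\le C\{1+\mu(x)\}^{1/r}$, because $\E\Phi(G)\le C$. By the mean value
theorem,
\[
\Var(\Theta^r)\le
r^2\E\big[(\Theta-\E\Theta)^2(\E\Theta+|\Theta-\E\Theta|)^{2r-2}\big]
\le\frac CM\{1+\mu(x)\}^{2-2/r}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_seq}]
The mean of $S_M$ is
\[
\Delta=\sum_l|Rx_l|^2+\Lambda M^\lambda\sum_l\mu(x_l).
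\]
By \eqref{key} and Lemma \ref{lem_Phi},
\begin{equation}\label{mean}
\sum_l\|x_l\|^2\le C(\Delta+M^\lambda).
\end{equation}
By Lemma \ref{lem_R}, the variance of $\sum_l|R\xi_l|^2$ is at most
\[
2M\|\Sigma\|_\HS^2+4\|\Sigma\|_\HS\sum_l|Rx_l|^2\le C\tau_M(\tau_M+\Delta).
\]
By Lemma \ref{lem_Phi}, the variance of $\Lambda M^\lambda\sum_l\Phi(\xi_l)$ is
at most
\[
C(\Lambda M^\lambda)^2\Big\{1+\sum_l\mu(x_l)\Big\}^{2-2/r}
\le C\tau_M^{2/r}(\tau_M+\Delta)^{2-2/r}.
\]
Hence
\begin{equation}\label{var}
\Var S_M\le C\tau_M^{2/r}(\tau_M+\Delta)^{2-2/r}.
\end{equation}
Under the null hypothesis $\Delta=0$, and Chebyshev's inequality gives the
level for a large $c_1\ge1$. If $\Delta\ge2c_1\tau_M$, it gives
$\PP(S_M\le c_1\tau_M)\le C(\tau_M/\Delta)^{2/r}$. By \eqref{mean}, the ratio
$\Delta/\tau_M$ is as large as we wish when $c_2$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_main}]
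\emph{Upper bounds.} For a finite sequence $y$ in $\B$, write
$\|y\|_{(2)}^2=\sum_i\|y_i\|^2$. For $y\in\B^n$, let
$(Ey)_l=\sum_ie_l(i)y_i$. Each cell supports at most $k_0$ of the vectors
$e_l$. The Cauchy--Schwarz inequality within cells gives
$\|Ey\|_{(2)}\le k_0^{1/2}\|y\|_{(2)}$. It also gives
$\|y\|_{(2)}\le k_0^{1/2}\|Ey\|_{(2)}$ when $y$ is a combination of the $e_l$
with coefficients in $\B$. Apply the second inequality to the approximation of
$\delta$ in Assumption F, and the first to the remainder. This yields
\[
\Big(\sum_l\|x_l\|^2\Big)^{1/2}\ge
k_0^{-1/2}\Big(\sum_i\|\delta(X_i)\|^2\Big)^{1/2}
-2(k_0n)^{1/2}LJ^{-\gamma}.
\]
If $\E\|\delta(X)\|^2\ge\rho^2$, Chebyshev's inequality gives
$\sum_i\|\delta(X_i)\|^2\ge n\rho^2/2$ with probability at least
$1-4L^2/(n\rho^2)$.

Suppose that for every $M\le k_0J$ there is a test in the model \eqref{seq}
with errors at most $\alpha/2$ against $\sum_l\|x_l\|^2\ge\bar\tau$, where
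$\bar\tau\ge1$. Applied conditionally on the covariates, it separates at
distance $\rho$ as soon as
\begin{equation}\label{transfer}
\rho^2\ge C(J^{-2\gamma}+\bar\tau/n).
\end{equation}
If $M_n<n$, take $J=\lceil M_n\rceil$, so that
$J^{-2\gamma}\le M_n^\kappa/n$. If $M_n=n$, take instead $M=n$ and
$\xi_i=Y_i$. There is then no approximation, and the term $J^{-2\gamma}$ is
absent.

For (a) with $r_\B<4$, choose $r\in[3,4)$ above $r_\B$. Then $\lambda<1/2$, so
$\tau_M\le CM^{1/2}$. The same bound holds for an $L^4$ space with $r=4$,
because $\Lambda=K^4$. For (b), $\tau_M\le CM^\kappa\log^r(2M)$, without the
logarithm in the uniformly convex case. Theorem \ref{th_seq} and
\eqref{transfer} give (a) and (b).

For (c), reject when $\sum_l\|\xi_l\|^2>2M/\alpha$. By Markov's inequality and
the triangle inequality, this test has errors at most $\alpha/2$ against
$\sum_l\|x_l\|^2>8M/\alpha$, for every $\Gamma$. The bound
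$n^{o(1)}\rho_n(r_\B)$ follows from (a), from (c), or from (b) with
$r\downarrow r_\B$.

\emph{Lower bound.} Put $r=r_\B$. The theorem of \citet{MaureyPisier} states
that if $\B$ is infinite-dimensional, as it is when $r>2$, then for every $D$
there are $b_1,\dots,b_D\in\B$ with
\begin{equation}\label{mp}
\|a\|_{\ell_r}\le\Big\|\sum_ja_jb_j\Big\|\le2\|a\|_{\ell_r},\qquad a\in\R^D .
\end{equation}
For $D=1$ this holds in any space. Let $U=\sigma\sum_{j\le D}g_jb_j$, with
$\sigma^2=cD^{-2/r}$ if $r<\infty$ and $\sigma^2=c/\log(2D)$ if $r=\infty$. For
small $c$ we have $\E\|U\|^2\le1$.

Let $Z$ be uniform, and let $M\le n$ be the $q$-th power of an integer. Divide
$[0,1]^q$ into $M$ equal cubes. Fix a nonzero smooth function
$0\le\varphi\le1$ with compact support in $(0,1)^q$, and let $\varphi_l$ be its
copy rescaled to the $l$-th cube. Consider the random alternative
\[
\delta(z)=\varrho\sum_{l=1}^M\eps_l\,\varphi_l(z)\,b_{j_l},
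\]
where the $j_l$ are independent and uniform on $\{1,\dots,D\}$, and independent
of the signs. It satisfies $\E\|\delta(Z)\|^2\ge\varrho^2\int\varphi^2$, and it
lies in the H\"older ball if $\varrho^2\le cM^{-2\gamma}$.

Put $w=\varrho^2/\sigma^2$ and $t=nw/M\ge w$, and suppose that $w\le1$. For two
independent draws from the prior, let
$\eta_l=\eps_l\eps_l'\mathbf 1\{j_l=j_l'\}$. The null expectation of the
product of the two likelihood ratios is
\[
\Big[\E_Z\exp\Big\{w\sum_l\eta_l\varphi_l(Z)^2\Big\}\Big]^n
\le\exp\Big\{t\sum_l\Big(\eta_l\int\varphi^2+w\eta_l^2\Big)\Big\},
\]
where we used $e^x\le1+x+x^2$ for $|x|\le1$. The $\eta_l$ are independent, take
each of the values $\pm1$ with probability $1/(2D)$, and vanish otherwise. So
the chi-square divergence of the mixture from the null law satisfies
\begin{equation}\label{chi}
1+\chi^2\le\exp\big\{(M/D)(e^{tw}\cosh t-1)\big\}.
\end{equation}
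The two errors of any test sum to at least $1-(\chi^2)^{1/2}/2$. This exceeds
$2\alpha$ when $\chi^2$ is small.

Suppose that $r<\infty$ and $D\le2^qM$. Take $t=c(D/M)^{1/2}\le1/2$. Then
$e^{tw}\cosh t-1\le2t^2$, so $\chi^2$ is small when $c$ is small. The amplitude
is
\begin{equation}\label{amp}
\varrho^2=\sigma^2tM/n=c'D^{1/2-2/r}M^{1/2}/n,
\end{equation}
with $c'$ as small as we wish. Let $M$ be the largest $q$-th power not
exceeding $M_n$. Take $D=1$ if $r\le4$, and $D=M$ if $r>4$. Then
$\varrho^2=c'M^\kappa/n\le c'M^{-2\gamma}$ and $\varrho\asymp\rho_n(r)$.

If $r=\infty$, choose $M$ in the same way, and take $D=M^4$ and $t=c\log M$
with $c\le1$. Here $M\asymp n^{1/(2\gamma+1)}$, so $w=tM/n\to0$. By
\eqref{chi}, $1+\chi^2\le\exp(1/M)$ for large $n$. The amplitude satisfies
$\varrho^2\asymp M/n$, and it meets the smoothness constraint when $c$ is
small.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
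Part (a) follows from Theorem \ref{th_main} and the facts recalled at the
beginning of Section \ref{sec_met}. So does (b) for $r\le4$, since the cotype
constants of $\ell_r^D$, and its convexity constants for $r\ge2$, are bounded
in $D$.

Let $r>4$. If $D\ge M_n$, the upper bound is Theorem \ref{th_main}(b). If
$D<M_n$, choose $T_0$ injective on a space of dimension at most $D$, and let
$\Omega_0$ be given by Lemma \ref{lem_ell} on that space. Reject if some
$\xi_l$ lies outside the range of $T_0$, or if
$\sum_l|\Omega_0^{1/2}T_0^{-1}\xi_l|^2$ exceeds its null mean by a large
multiple of $\tau=M^{1/2}D^{1/2-2/r}$. A signal outside the range is detected
almost surely. Otherwise the shift of the mean is some
$\Delta\ge\sum_l\|x_l\|^2$, and the variance is at most $C\tau(\tau+\Delta)$.
Now apply \eqref{transfer} with $J=\lceil M^\circ\rceil$, where
\[
M^\circ=(n/D^{1/2-2/r})^{1/(2\gamma+1/2)} .
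\]
For the lower bound, pass to a subspace so as to replace $D$ by
$\min(D,\lfloor M_n\rfloor)$. Then $D\le M^\circ\le n$. Use \eqref{amp} with
$M$ the largest $q$-th power not exceeding $M^\circ$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_poly}]
Use the vectors in \eqref{mp} and the error law defined after that display, and
let $D\to\infty$. Condition on the covariates. Under the null hypothesis, the
statistic is a polynomial $P(g)$ of degree at most $d$ in a standard Gaussian
$n\times D$ matrix $g$. Under $\delta\equiv b_j/2$ it is $P_j(g)$, obtained by
adding $A=1/(2\sigma)$ to every entry of column $j$. We may assume $A\ge1$.

Let $V_j$ be the expected conditional variance of $P$ given the other columns.
A Hermite monomial of degree at most $d$ involves at most $d$ columns, so
$\sum_jV_j\le d\,\E P^2$. Taylor's formula and the equivalence of norms on
polynomials of degree at most $d$ in $n$ variables, modulo constants, give
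$\E(P_j-P)^2\le C_{n,d}A^{2d}V_j$. Hence
\[
\frac1D\sum_j\E(P_j-P)^2\le\epsilon_D\,\E P^2,\qquad
\epsilon_D=d\,C_{n,d}A^{2d}/D .
\]
Since $r_\B>2d$, we have $\epsilon_D\to0$.

If $P\equiv0$, then $P_j\equiv0$. Otherwise, the inequality of \citet{CW}
states that $\PP\{|P|\le u(\E P^2)^{1/2}\}\le Cd\,u^{1/d}$ for all $u>0$, with
$C$ absolute. In both cases,
\[
\frac1D\sum_j\PP(P_j>0)\le\PP(P>0)+Cd\,u^{1/d}+\epsilon_D/u^2 .
\]
Integrate over the covariates, choose $u$ small and then $D$ large. The average
power over $j$ is at most $\alpha+\eta$, and so is the power for some $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_unk}]
If $r<3$, replace $r$ by $3$. Take $J=\lceil M_n\rceil$ and condition on the
covariates. At most $n/4$ observations of the second half are left out of the
groups, so there are at least $n/\{4(k_0+1)\}$ contrasts. They have the form
$\xi_j'=x_j'+G_j'$, where the $G_j'$ are independent copies of $G$, independent
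of the $G_l$, and $\|x_j'\|\le Cn^{-\gamma}$. Since $\gamma\ge3/5$, we have
$2\gamma+\kappa\ge17/10>1+2/r$ and $\gamma(2\gamma+\kappa)>1$. Hence
$M+m=o(n)$, so there are enough contrasts, and
\begin{equation}\label{bias}
\|x_j'\|\le C/M\le Cm^{-1/2}.
\end{equation}

We first show that $\widehat T$ is a working operator with high probability.
Let $T'$ be defined as $\widehat T$, with $G'_j$ in place of $\xi_j'$. Then
$\E\ell(T')^2=\E\|G\|^2\le1$. Put
\[
\omega=\sup_{\|f\|\le1}\Big|\frac1m\sum_{j=1}^m|f(G'_{M+j})|-\E|f(G)|\Big| .
\]
Symmetrization and the contraction principle \citep[Theorem 4.12]{LT} give
\[
\E\omega\le4\,\E\Big\|\frac1m\sum_{j=1}^m\eps_jG'_{M+j}\Big\|\le4m^{-1/2}.
\]
For every $f\in\B^*$,
\[
|T'^*f|\ge\frac1m\sum_{j=1}^m|f(G'_{M+j})|
\ge(2/\pi)^{1/2}|T_0^*f|-\omega\|f\| .
\]
By \eqref{bias}, $\ell(\widehat T-T')\le C$ and
$|(\widehat T-T')^*f|\le Cm^{-1/2}\|f\|$. Markov's inequality now shows that
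$\widehat T$ satisfies \eqref{work}, with a suitable constant $C_0$, outside an
event of probability at most $\alpha/4$.

Condition on such a value of $\widehat T$. It is independent of the $\xi_l$ and
$\xi_l'$ with $l\le M$. Write $\widehat S_M=S_M-S_M'$, where $S'_M$ is the
statistic \eqref{stat} computed from the $\xi_l'$. For $y\in\B$, use the
minimizer of $\psi(y)$ in the definition of $\psi(y\pm x_l')$. This gives
\[
\tfrac12\psi(y+x_l')+\tfrac12\psi(y-x_l')-\psi(y)
\le r\|x_l'\|\{\psi(y)^{1/r}+\|x_l'\|\}^{r-1}+M^{-\lambda}|Rx_l'|^2 .
\]
By Lemma \ref{lem_R} and \eqref{bias}, $|Rx_l'|^2\le C/M$. Since
$\E\psi(G)\le C$, formula \eqref{sym} gives $\mu(x_l')\le C/M$. Hence
$0\le\E S_M'\le C\tau_M$, and \eqref{var} gives $\E(S_M')^2\le C\tau_M^2$.

Thus $|S_M'|\le C\tau_M$ with probability at least $1-\alpha/8$. By
\eqref{mean} and \eqref{var}, for large enough $c_1$ and then $c_2$, the test
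$\{\widehat S_M>c_1\tau_M\}$ has errors at most $\alpha/2$ against
$\sum_l\|x_l\|^2\ge c_2\tau_M$. This bound includes the event on which
\eqref{work} fails. The test does not depend on $\Gamma$, and
$\tau_M\le CM^\kappa$. The result follows from \eqref{transfer}, applied to the
first half of the sample.
\end{proof}

\end{document}
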